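# COLUMN NYSTRÖM PLUS VECCHIA IS VECCHIA: A PROOF BY NULL VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaminetz proved that a column Nyström approximation, corrected by a Vecchia approximation of its residual, is a single Vecchia approximation with a larger sparsity pattern. This note derives the theorem from one observation: the Nyström part annihilates every nonpivot column of the claimed factor. The observation shows at the same time that this matrix factors the approximation and that it is the Vecchia factor. No block matrix is inverted or refactored. The argument also applies to singular positive semidefinite matrices.

**Key words.** Vecchia approximation, Nyström approximation, Schur complement, factorized sparse approximate inverse

**AMS subject classifications.** 65F55, 15A23

## 1. Motivation

This note addresses one question: why does adding a low-rank matrix to a Vecchia approximation produce another Vecchia approximation?

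Zhao et al. [9] approximate a positive definite matrix by a column Nyström approximation plus a Vecchia approximation [8] of the residual. The main theorem of Kaminetz's thesis [4, Theorem 3.1] identifies the result as a Vecchia approximation of the original matrix. Kaminetz and Webber [5] later proved a version stated directly for the sum. Related observations appear in spatial statistics. Katzfuss and Guinness [6, sections 3.5–3.7] place several low-rank plus local models in their general Vecchia framework, and Gyger et al. [3, section 2.1] remark that their inducing point approximation also belongs to it.

The arguments in [4, 5] have two stages. They first rewrite the sum in inverse Cholesky form, and then they show that the resulting factor is the Vecchia factor. This note makes two contributions:

1. It replaces both stages by one verification. The two conclusions are linear equations for the same vector, and the low-rank term drops out of both.
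2. It shows that this verification works for singular matrices, without a limiting argument.

Subsection 1.1 fixes notation, and section 2 defines the approximations. Section 3 proves the theorem and compares the proof with earlier ones. Section 4, which is not needed for the main theorem, treats semidefinite matrices.

**1.1. Notation.** For index sets $S,T$, the corresponding subvector and submatrix are $x_S$ and $A_{S,T}$, and a colon stands for all indices. Blocks keep their original index labels, except that $e_1$ in the expression $(A_{S,S})^{-1}e_1$ refers to the smallest index of $S$. The conjugate transpose is $A^*$, and the Moore–Penrose pseudoinverse is $A^+$. We write "$x=y$ on $S$" to mean $x_S=y_S$. Cholesky factors are lower triangular with positive diagonal. Throughout,

$$U=\{1,\dots,n-r\},\qquad V=\{n-r+1,\dots,n\}.$$

## 2. Factored approximations

In this section and the next, $A\in\mathbb C^{n\times n}$ is positive definite.

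**2.1. Column Nyström approximation.** The column Nyström approximation with pivot set $V$ is

$$A\langle V\rangle=A_{:,V}(A_{V,V})^{-1}A_{V,:}. \tag{2.1}$$

It agrees with $A$ in the rows and columns indexed by $V$. The remaining block of $A-A\langle V\rangle$ is the positive definite Schur complement

$$B=A_{U,U}-A_{U,V}(A_{V,V})^{-1}A_{V,U}.$$

**2.2. Vecchia approximation.** A sparsity pattern is a family of sets with $\{i\}\subseteq S_i\subseteq\{i,\dots,n\}$. The *Vecchia factor* of $A$ is the matrix $G$ whose $i$th column is supported on $S_i$ and satisfies

$$G_{S_i,i}=\frac{(A_{S_i,S_i})^{-1}e_1}{\sqrt{e_1^*(A_{S_i,S_i})^{-1}e_1}}. \tag{2.2}$$

The *Vecchia approximation* is $(GG^*)^{-1}$. When we clear the inverses, these two definitions take the same form.

**Lemma 2.1 (Column equations).** *Let $M$ be Hermitian. Suppose that, for each $i$, the column $g=G_{:,i}$ is supported on $S_i$ and has $g_i>0$. Then:*

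*(a) $G$ is the Vecchia factor of $A$ if and only if $Ag=e_i/g_i$ on $S_i$ for each $i$.*

*(b) $M=(GG^*)^{-1}$ if and only if $Mg=e_i/g_i$ on $\{i,\dots,n\}$ for each $i$.*

*Proof.* (a) Put $w=(A_{S_i,S_i})^{-1}e_1$. The equation says $g_{S_i}=w/g_i$, while (2.2) says $g_{S_i}=w/\sqrt{e_1^*w}$. The first entry of either identity gives $g_i=\sqrt{e_1^*w}$, so they are equivalent.

(b) The equations say that $MG$ is upper triangular with diagonal entries $1/G_{i,i}$. This holds if $M=(GG^*)^{-1}$, because then $MG=G^{-*}$. Conversely, it makes the Hermitian matrix $G^*MG$ upper triangular with unit diagonal, so $G^*MG=I$. ∎

**2.3. Column Nyström plus Vecchia.** Let $\hat B$ be a Vecchia approximation of $B$. The column Nyström plus Vecchia (CNV) approximation $\hat A$ is obtained by substituting $\hat B$ for $B$:

$$A=A\langle V\rangle+\begin{bmatrix}B&0\\0&0\end{bmatrix},\qquad \hat A=A\langle V\rangle+\begin{bmatrix}\hat B&0\\0&0\end{bmatrix}. \tag{2.3}$$

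## 3. CNV approximations are Vecchia approximations

The following statement contains [4, Theorem 3.1], which takes $\hat A^{-1}=GG^*$ as its starting point. Here that factorization is part of the conclusion.

**Theorem 3.1 (CNV = Vecchia).** *Let $A\in\mathbb C^{n\times n}$ be positive definite, and suppose that:*

1. *$(A_{V,V})^{-1}=FF^*$ is a Cholesky factorization.*
2. *$C$ is the Vecchia factor of $B$ for a pattern $\{S_i\}_{i\in U}$, and $\hat B=(CC^*)^{-1}$.*

*Set $T_i=S_i\cup V$ for $i\in U$ and $T_i=\{i,\dots,n\}$ for $i\in V$. Then*

$$G=\begin{bmatrix}C&0\\-(A_{V,V})^{-1}A_{V,U}C&F\end{bmatrix} \tag{3.1}$$

*is the Vecchia factor of $A$ for the pattern $\{T_i\}_{i=1}^n$, and the matrix $\hat A$ in (2.3) equals $(GG^*)^{-1}$. Hence $\hat A$ is the Vecchia approximation of $A$ for this pattern.*

*Proof.* The column $g=G_{:,i}$ is supported on $T_i$ and has $g_i>0$. By Lemma 2.1, it suffices to check that

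$$Ag=e_i/g_i\ \text{ on }T_i,\qquad \hat Ag=e_i/g_i\ \text{ on }\{i,\dots,n\}. \tag{3.2}$$

Let $i\in U$, and put $c=C_{:,i}$. Then $A_{V,:}\,g=A_{V,U}c-A_{V,U}c=0$, so $A\langle V\rangle g=0$ by (2.1). Therefore (2.3) gives

$$Ag=\begin{bmatrix}Bc\\0\end{bmatrix},\qquad \hat Ag=\begin{bmatrix}\hat Bc\\0\end{bmatrix}. \tag{3.3}$$

On $V$, the equations (3.2) read $0=0$. On $U$, since $g_i=c_i$, they are the equations of Lemma 2.1 for $B$, $\hat B$, and $C$, which hold by hypothesis 2.

Let $i\in V$. Then $T_i=\{i,\dots,n\}\subseteq V$, so (3.2) involves only the block $\hat A_{V,V}=A_{V,V}$. Both equations are the equation of Lemma 2.1(b) for $A_{V,V}$ and $F$, which holds by hypothesis 1. ∎

The proof also exhibits the preconditioned matrix. By (3.3) and $F^*A_{V,V}F=I$, the matrix $G^*AG$ is block diagonal with blocks $C^*BC$ and $I$. Its eigenvalues are therefore those of the preconditioned residual, together with $r$ ones.

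**3.1. Comparison with earlier proofs.** The thesis uses the block matrix inversion formula twice. The first use inverts the sum (2.3), and the inverse is then refactored [4, equations (2.11)–(2.13)]. The second use evaluates (2.2) on each submatrix $A_{S_i\cup V,S_i\cup V}$. The pivot columns rely on a further fact, that Vecchia approximation with a dense pattern is exact. The proof above needs none of these steps. For [4, Theorem 3.1] alone, even the second equation in (3.2) can be omitted.

The closest earlier proof is that of Kaminetz and Webber [5]. Its Step 1 shows that the sum is a sparse inverse Cholesky approximation, and its Step 2 shows that this approximation is a Vecchia approximation. Our comparison is with this two-step outline and is not a line-by-line one. The simplification is that Step 1 needs no calculation of its own. Lemma 2.1(b) turns it into the equation of Step 2 with $\hat A$ in place of $A$, and the identity $A\langle V\rangle g=0$ settles both.

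The individual ingredients are classical. Lemma 2.1(a) is a normalized form of the equations that define the factorized sparse approximate inverse of Kolotilina and Yeremin [7]. Lemma 2.1(b) uses the usual argument for uniqueness of a Cholesky factorization. The first identity in (3.3) is block elimination. In regression it corresponds to the Frisch–Waugh–Lovell theorem, which has well-known proofs without block inversion [2, section 7.2]. The contribution here is to test $A$ and $\hat A$ on the same null vector of their common low-rank part.

## 4. Extension: Semidefinite matrices

Now let $A$ be positive semidefinite, and write $A=Y^*Y$. Formula (2.2) may be undefined, so we scale the factor to have unit diagonal. A *Vecchia approximation* of $A$ is any matrix $X^{-*}DX^{-1}$, with $D=\operatorname{diag}(d_1,\dots,d_n)$, for which each column $x=X_{:,i}$ satisfies

$$\operatorname{supp}x\subseteq S_i,\qquad x_i=1,\qquad Ax=d_ie_i\ \text{ on }S_i. \tag{4.1}$$

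A solution always exists: choose $x$ so that $Yx$ is the residual from projecting $Y_{:,i}$ orthogonally onto the span of the columns indexed by $S_i\setminus\{i\}$. Every solution has $d_i=x^*Ax\ge0$. If $A$ is positive definite, then $XD^{-1/2}$ is the Vecchia factor by Lemma 2.1(a), so the two definitions agree.

Given such $X$ and $D$, a Hermitian matrix $M$ equals $X^{-*}DX^{-1}$ if and only if each column $x=X_{:,i}$ satisfies

$$Mx=d_ie_i\ \text{ on }\{i,\dots,n\}. \tag{4.2}$$

Indeed, $MX=X^{-*}D$ implies (4.2). Conversely, (4.2) makes the Hermitian matrix $X^*MX$ upper triangular with diagonal entries $d_i$, so $X^*MX=D$.

The Nyström approximation is now

$$A\langle V\rangle=A_{:,V}(A_{V,V})^+A_{V,:}=Y^*\Pi Y,$$

where $\Pi$ is the orthogonal projector onto the range of $Y_{:,V}$. Thus the residual $R=A-A\langle V\rangle=Y^*(I-\Pi)Y$ is positive semidefinite, and its rows and columns indexed by $V$ vanish.

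**Theorem 4.1 (Semidefinite case).** *Let $\hat R$ be any Vecchia approximation of $R$ with pattern $\{S_i\}_{i=1}^n$. Then $\hat A=A\langle V\rangle+\hat R$ is a Vecchia approximation of $A$ with pattern $T_i=(S_i\cup V)\cap\{i,\dots,n\}$.*

*Proof.* Write $\hat R=X^{-*}DX^{-1}$ as in the definition. For every $j\in V$, we have $d_j=(RX)_{j,j}=0$, and $X^{-1}e_j$ is supported on $V$ because $X$ is lower triangular. Hence the rows and columns of $\hat R$ indexed by $V$ also vanish. For each $i$, we now find a common solution of (4.1) for $A$ and $T_i$ and of (4.2) for $\hat A$.

For $i\in U$, take $x=X_{:,i}$ and overwrite $x_V$ with $-(A_{V,V})^+A_{V,U}x_U$. This changes neither $Rx$ nor $\hat Rx$. The new vector is supported on $T_i$, and $A\langle V\rangle x=0$ because $(A_{V,V})^+A_{V,V}(A_{V,V})^+=(A_{V,V})^+$. Therefore $Ax=Rx$ and $\hat Ax=\hat Rx$. The required equations read $0=0$ on $V$, and on $U$ they are those already satisfied for $R$ and $\hat R$.

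For $i\in V$, take any solution of (4.1) for $A$ and $T_i=\{i,\dots,n\}$. Since $\hat A_{V,V}=A_{V,V}$, it also solves (4.2) for $\hat A$. ∎

Partial Cholesky factorization with pivot set $V$ produces $A\langle V\rangle$ [1]. After a permutation of $A$ and a reversal of the index order, which lists the pivots first, Theorem 4.1 therefore gives the partial Cholesky plus Vecchia form of the theorem stated in [5].
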